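\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\begin{document}

\title{Late Detection of Events in Observer-Based Boundary Control of a Class of Parabolic PDEs: Admissible Checking Periods and Global Self-Triggering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Periodic event-triggered control (PETC) and self-triggered control (STC) of reaction-diffusion PDEs have been obtained by redesigning a continuous-time dynamic trigger so that no event is detected late. This paper asks what happens when events are detected late, so that the triggering condition is violated and the dynamic variable may become negative. We study the observer-based backstepping loop of Rathnayake and Diagne, under their conditions on the Robin coefficient and the trigger parameters. First, the unmodified trigger, checked periodically, gives global exponential convergence in $L^2$ for an explicit range of periods that strictly contains the known range of the redesigned PETC. Second, suppose the dynamic variable leaks slowly while it is negative, which can be arranged without altering the continuous-time controller. Then checking on a schedule with bounded gaps gives uniform exponential convergence if and only if updating at every check does. Third, for unstable plants whose reaction-to-diffusion ratio is at most $\pi^2$ (anti-collocated case) or $2\pi^2$ (collocated case), no triggering rule for the same control law admits a larger range of periods. Finally, under the same leak condition, the STC converges globally in both sensing configurations, with no known bound on the initial data.
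\end{abstract}

\section{Introduction}
A dynamic event-trigger \cite{girard} compares the input holding error $d$ with an auxiliary variable $m$ and refreshes the input as soon as $d^2\le\gamma m$ is about to fail. This inequality keeps $m$ positive, so that $m$ can be added to a Lyapunov function. For reaction-diffusion PDEs with boundary sensing and actuation, such continuous-time event-triggered control (CETC) was designed in \cite{anti,col}, with a minimal dwell-time (MDT) $\tau$.

A digital device cannot watch the inequality continuously. In periodic event-triggered control (PETC) \cite{heemels}, it looks once every $h$ seconds. In self-triggered control (STC), it fixes each event time in advance. A standard way to convert a CETC is to tighten the trigger until every violation is anticipated \cite{postoyan,prosk}. Rathnayake and Diagne \cite{RD} did this for the designs of \cite{anti,col}, after observing that periodic evaluation of the original function cannot keep $d^2\le\gamma m$. Their PETC requires $h\le\tau$. Their STC is local, requires known $H^1$ bounds on the initial state, and leaves out anti-collocated sensing. The method has since been extended to performance-barrier triggers \cite{barrier} and to hyperbolic systems \cite{hyp}, where the STC again needs a known bound on the data. For abstract systems, \cite{wakaiki} obtains a static PETC by perturbing a stable periodic loop. The recent observer-based theory \cite{baloul} uses continuous monitoring, bounded operators and a positive dynamic variable.

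The inequality $d^2\le\gamma m$ is only a means of proving convergence. \emph{Is anything lost in convergence if one lets it fail, and detects the events late?} We have not found this question treated for these triggers. Under the conditions of \cite{RD} on the plant and the trigger parameters, we give four answers.
\begin{enumerate}
\item The original trigger, with nothing changed, gives global exponential convergence for every checking period below an explicit $\bar h>\tau$ (Theorem \ref{t1}).
\item Suppose $m$ leaks slowly while it is negative (Assumption \ref{a3}). Then a checking schedule with bounded gaps gives uniform exponential convergence if and only if time-triggered control on that schedule does. The decay rates agree up to a design rate (Theorem \ref{t2}).
\item For unstable plants with moderate reaction, the periods admitted in 2) are all the periods at which any triggering rule can stabilize the loop with the given control law (Theorem \ref{t3}).
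\item Under the same leak condition, the STC of \cite{RD} converges for all $L^2$ data and in both sensing configurations, even if the assumed bound on the data is wrong (Theorem \ref{t4}).
\end{enumerate}
In the example of \cite{RD}, the certified period grows from $0.009$\,s to more than $1$\,s in 1), and to more than $153$\,s in 2) and 3).

The idea is to read $m$ as an account that may be overdrawn. If debts are not forgiven too quickly, then $m(t)\ge0$ at one instant certifies exponential decay on all of $[0,t]$, whatever happened earlier. While $m<0$, every check is an event. Hence only the \emph{last} overdraft needs an estimate, and transients do not accumulate. Falling back on a safe sampling period and tolerating nonmonotone Lyapunov functions are known ideas; see \cite{hertneck,hertneck2} and, for learned triggers, \cite{haroon}. Here the fallback is already present in the original trigger, and the resulting condition is also necessary. In particular, stability results for time-triggered sampling, such as that of \cite{col}, become relevant to PETC without any shrinking of the period. Theorem \ref{t3} is related in spirit to \cite{antunes}, which shows that event-triggering cannot beat periodic control in a finite-dimensional $h_\infty$ problem.

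\textit{Notation:} $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(0,1)$, $u[t]=u(\cdot,t)$, and $m^+=\max\{m,0\}$. Signals vanish for $t<0$, and $*$ is convolution in time. The letter $C$ denotes constants that do not depend on the initial data, the time, or the event sequence.

\section{Preliminaries and Continuous-time Event-triggered Control (CETC)}
Let $\varepsilon,\lambda,q>0$. Let $(\theta_1,\theta_2)$ be $(1,0)$ (anti-collocated case) or $(0,1)$ (collocated case). The plant and the observer are
\begin{align}
u_t&=\varepsilon u_{xx}+\lambda u, &\hat u_t&=\varepsilon\hat u_{xx}+\lambda\hat u+p_1(x)\tilde y,\nonumber\\
\theta_1u_x(0,t)+\theta_2u(0,t)&=0,&\theta_1\hat u_x(0,t)+\theta_2\hat u(0,t)&=\theta_1p_{10}\tilde y,\label{sys}\\
u_x(1,t)+qu(1,t)&=U,&\hat u_x(1,t)+q\hat u(1,t)&=U+\theta_2p_{10}\tilde y,\nonumber
\end{align}
where $\tilde u=u-\hat u$, $\tilde y(t)=\theta_1\tilde u(0,t)+\theta_2\tilde u(1,t)$, and $p_1,p_{10}$ are the observer gains of \cite{anti,col}.

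\begin{ass}\label{a1}
$r:=q-\lambda/(2\varepsilon)>\theta_1/2$.
\end{ass}

Put $\bar r=r+\theta_2$ and $\Lambda=\lambda/\varepsilon$. The control gain is $k(y)=rK(1,y)+K_x(1,y)$, where
\begin{equation}\label{K}
K(x,y)=-\Lambda(\theta_1x+\theta_2y)\frac{I_1(\sqrt{\Lambda(x^2-y^2)})}{\sqrt{\Lambda(x^2-y^2)}}
\end{equation}
and $I_1$ is the modified Bessel function. An \emph{event sequence} $0=t_0<t_1<\cdots$ is finite or tends to infinity. The input and the holding error are
\begin{equation}\label{law}
U(t)=\langle k,\hat u[t_j]\rangle,\qquad d(t)=U(t)-\langle k,\hat u[t]\rangle,\qquad t\in[t_j,t_{j+1}),
\end{equation}
with $t_{j+1}=\infty$ after a last event. We write $X(t)=\|u[t]\|+\|\hat u[t]\|$.

We use three facts from \cite{anti,col,RD}, which hold for every event sequence. First, for $u[0],\hat u[0]\in L^2(0,1)$ there is a unique solution, continuous in $L^2$ and classical between events. Second, the map $\hat w(x)=\hat u(x)-\int_0^xK(x,y)\hat u(y)dy$ and a boundedly invertible Volterra map $\tilde u\mapsto\tilde w$ give
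\begin{align}
\tilde w_t&=\varepsilon\tilde w_{xx},&\hat w_t&=\varepsilon\hat w_{xx}+g(x)\tilde y,\nonumber\\
\theta_1\tilde w_x(0,t)+\theta_2\tilde w(0,t)&=0,&\theta_1\hat w_x(0,t)+\theta_2\hat w(0,t)&=-\theta_1\Lambda\tilde y/2,\label{target}\\
\tilde w_x(1,t)+q\tilde w(1,t)&=0,&\hat w_x(1,t)+r\hat w(1,t)&=d+\theta_2\Lambda\tilde y/2,\nonumber
\end{align}
where $g$ is bounded and $\tilde y=\theta_1\tilde w(0,t)+\theta_2\tilde w(1,t)$. If $L$ is the kernel of the inverse of the first map, then
\begin{equation}\label{L}
\|\hat u[t]\|\le\tilde L\|\hat w[t]\|,\qquad|\hat u(1,t)|\le|\hat w(1,t)|+\check L\|\hat w[t]\|,
\end{equation}
with $\tilde L=1+(\int_0^1\int_0^xL^2dydx)^{1/2}$ and $\check L=\|L(1,\cdot)\|$. Third, two integrations by parts give, between events,
\begin{equation}\label{ddot}
|\dot d|\le\tfrac12\big(\sqrt{\rho_1}\,|d|+\sqrt{\alpha_1}\,\|\hat u[t]\|+\sqrt{\alpha_2}\,|\hat u(1,t)|+\sqrt{\alpha_3}\,|\tilde y|\big),
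\end{equation}
where
\begin{align*}
\rho_1&=4\varepsilon^2k^2(1),&\alpha_1&=4\|\varepsilon k''+\varepsilon k(1)k+\lambda k\|^2,\\
\alpha_2&=4\varepsilon^2(qk(1)+k'(1))^2,&\alpha_3&=4\big(\lambda(\theta_1k(0)+\theta_2k(1))/2+\langle k,p_1\rangle\big)^2.
\end{align*}

\begin{ass}[Event-trigger parameters]\label{a2}
$\gamma,\eta>0$, $\sigma\in(0,1)$, $\beta_i=\alpha_i/(\gamma(1-\sigma))$ for $i=1,2,3$, and
\[
\rho>4\Sigma/\bar r^2,\qquad\text{where }\ \Sigma:=2\beta_1\tilde L^2+2\beta_2+4\beta_2\check L^2.
\]
\end{ass}

\begin{rmk}\label{r1}
Every parameter choice allowed in \cite[Assumption 2]{RD} satisfies Assumption \ref{a2}. There, $\rho=\varepsilon\kappa_1B/2$ with $B,\kappa_1>0$, and $\Sigma<\varepsilon B(c-1/(2\kappa_1))$ with $c=\min\{r-\theta_1/2,1/2\}\le\bar r/2$. Hence $\Sigma<\rho(2c/\kappa_1-1/\kappa_1^2)\le\rho c^2$.
\end{rmk}

The triggering function and the dynamic variable are
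\begin{gather}
\Gamma^c=d^2-\gamma m,\qquad\dot m=-\max\{\eta m,\eta_-m\}-\rho d^2+\Phi,\qquad m(0)>0,\label{m}\\
\Phi(t)=\beta_1\|\hat u[t]\|^2+\beta_2\hat u^2(1,t)+\beta_3\tilde y^2(t),\nonumber
\end{gather}
where $0\le\eta_-\le\eta$ and $m$ is continuous at events. Thus $m$ leaks at rate $\eta$ when positive and at rate $\eta_-$ when negative. The equation of \cite{RD} is the case $\eta_-=\eta$. By Lemma \ref{l1} below, $\Phi$ is locally integrable, so $m$ is well defined.

The CETC triggers as soon as $\Gamma^c>0$. By \cite[Theorem 1]{RD}, it keeps $m>0$ and has the MDT
\begin{equation}\label{tau}
\tau=\frac1a\ln\Big(1+\frac{\sigma a}{(1-\sigma)(a+\gamma\rho)}\Big),\qquad a=1+\rho_1+\eta.
\end{equation}
The PETC of \cite{RD} checks $\Gamma^p=((a+\gamma\rho)e^{ah}-\gamma\rho)d^2-\gamma am$ with a period $h\le\tau$. Under their hypotheses, this PETC and the STC of \cite{RD} also keep $m>0$, so $\eta_-$ has no effect on any of the three designs. The goal, there and here, is the estimate
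\begin{equation}\label{goal}
X(t)\le Me^{-\omega t}\,Y\quad(t\ge0),\qquad Y:=X(0)+\sqrt{m(0)},
\end{equation}
with $M,\omega>0$ independent of the initial data.

Let $\mu>0$ be the least eigenvalue of $-\varepsilon\partial_x^2$ under $\theta_1v'(0)+\theta_2v(0)=v'(1)+rv(1)=0$. It is the decay rate of the target system. Define
\begin{equation}\label{gains}
\kappa=\frac1{\bar r}\sqrt{\frac{\beta_1\tilde L^2+\beta_2(1+\check L)^2}{\rho}},\qquad
\ell=\frac{\sqrt{\rho_1}}2+\frac{\sqrt{\alpha_1}\tilde L+\sqrt{\alpha_2}(1+\check L)}{2\bar r},\qquad
\bar h=\frac{2(1-\kappa)}{3\ell}.
\end{equation}

\section{PETC and STC with Late Detection}
\subsection{Periodic Event-triggered Control (PETC)}
Let $0=s_0<s_1<\cdots$ be checking instants with $s_n\to\infty$. The \emph{checked loop} is \eqref{sys}, \eqref{law}, \eqref{m} with the rule
\begin{equation}\label{rule}
t_{j+1}=\inf\{s_n: s_n>t_j,\ \Gamma^c(s_n^-)>0\}.
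\end{equation}
The \emph{time-triggered loop} has $t_j=s_j$ for all $j$. Both are well posed and Zeno-free. Our first result includes the case $\eta_-=\eta$, in which nothing has been redesigned.

\begin{thme}[Results under the unmodified trigger]\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, let $0\le\eta_-\le\eta$, and let $s_n=nh$.
\begin{enumerate}
\item[R1:] $\kappa<\sqrt3/4$ and $\bar h>\tau$.
\item[R2:] If $0<h<\bar h$, the checked loop satisfies \eqref{goal} for all $L^2$ data. One can take any $\omega\in(0,\eta/2]$ with
\begin{equation}\label{rate}
e^{2\omega h}(\kappa+3h\ell/2)<1-\omega/\mu.
\end{equation}
\end{enumerate}
\end{thme}
\noindent The proof is in Appendix-B. To obtain an exact result, we limit the rate at which a negative $m$ is forgiven.

\begin{ass}[Slow leak of negative values]\label{a3}
The design rate $\omega_0\in(0,(1-\kappa)\mu)$ satisfies $\eta_-\le2\omega_0\le\eta$.
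\end{ass}
Since $\kappa<1/2$, the choice $\eta_-=2\omega_0=\min\{\eta,\mu\}$ is always possible. If $\eta\le\mu$, it leaves the equation of \cite{RD} unchanged.

\begin{thme}[Equivalence with time-triggered control]\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[R1:] Let $\sup_n(s_{n+1}-s_n)<\infty$ and $0<\omega\le\omega_0$. The following are equivalent, where the loops are started with an event at an arbitrary $s_i$, from arbitrary $L^2$ data and $m(s_i)>0$.
\begin{enumerate}
\item[(i)] For some $M$, the time-triggered loop satisfies $X(t)\le Me^{-\omega(t-s_i)}X(s_i)$ for all $i$ and $t\ge s_i$.
\item[(ii)] For some $M'$, the checked loop satisfies $X(t)\le M'e^{-\omega(t-s_i)}(X(s_i)+\sqrt{m(s_i)})$ for all $i$ and $t\ge s_i$.
\end{enumerate}
\item[R2:] Call a solution slow if $e^{\omega_0t}X(t)$ is unbounded. With no bound on the gaps, every slow solution of the checked loop is eventually time-triggered. Conversely, every slow time-triggered solution is, from some $s_i$ on and for some $m(s_i)>0$, a solution of the checked loop.
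\end{enumerate}
\end{thme}
\noindent The proof is in Appendix-C. Irregular schedules are allowed, so jitter and missed checks are covered.

\begin{rmk}
The proofs of Theorems \ref{t1} and \ref{t2} use one property of \eqref{rule}: \emph{if $m(s_n)<0$, then $s_n$ is an event.} Both theorems therefore hold for every rule on the checking instants with this property. Examples are the rule that tests only the sign of $m$, and the PETC of \cite{RD} run with $h>\tau$. Since $\Gamma^p\ge a\Gamma^c$, the next event under \eqref{rule} never precedes the next event under $\Gamma^p$ from the same state. We do not compare long-run numbers of events.
\end{rmk}

A rule that skips suitable updates might succeed at a period where periodic sampling fails. The next theorem excludes this for moderate reaction. Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of the plant with $U=0$, and let $\phi_n$ be the orthonormal eigenfunctions. Put
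\begin{equation}\label{F}
c_n=-\varepsilon\phi_n(1)\langle k,\phi_n\rangle,\qquad F(h)=\sum_{n\ge1}\frac{c_n}{\lambda_n}\tanh\frac{\lambda_nh}2.
\end{equation}

\begin{thme}[Optimality among all triggering rules]\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, let $\lambda_1>0$, and let $\lambda\le(1+\theta_2)\pi^2\varepsilon$.
\begin{enumerate}
\item[R1:] The equation $F(h)=1$ has a unique positive root $h^*$, and $h^*>2/(\varepsilon|k(1)|)$.
\item[R2:] If $s_n=nh$ with $0<h<h^*$, the checked loop satisfies \eqref{goal} for some $M,\omega>0$.
\item[R3:] There is an initial condition $u[0]=\hat u[0]\in L^2(0,1)$ such that, under \eqref{law}, $X(t)\not\to0$ for every event sequence whose gaps are all at least $h^*$. In particular, no PETC for \eqref{law} with period $h\ge h^*$ is globally convergent.
\end{enumerate}
\end{thme}
\noindent The proof is in Appendix-D.

\subsection{Self-triggered Control (STC)}
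Let $\varrho=\lambda+\|p_1\|^2/2$, $\Psi\ge0$, $0<\sigma^*\le\mu$, and
\[
H(t)=2\|k\|^2\Big(\Big(2+\frac{\varepsilon^2\|k\|^2}{\lambda\varrho}\Big)\|\hat u[t]\|^2+\frac{\Psi^2e^{-2\sigma^*t}}{\varrho}\Big).
\]
Set $G_j=\tau$ if $\gamma m(t_j)\le H(t_j)$. Otherwise set
\begin{equation}\label{G}
G_j=\max\Big\{\tau,\frac1{2\varrho+\eta}\ln\frac{(2\varrho+\eta)\gamma m(t_j)+\gamma\rho H(t_j)}{(2\varrho+\eta+\gamma\rho)H(t_j)}\Big\},
\end{equation}
which is $\infty$ if $H(t_j)=0$. This is the waiting time of \cite{RD}, extended by $\tau$ where the logarithm is undefined. In \cite{RD}, $\theta_2=1$, $\sigma^*\le\varepsilon\pi^2/4<\mu$, and $\Psi$ must be computed from known $H^1$ bounds on the initial data. Here $\Psi$ is a free parameter.

\begin{thme}[Global results under STC]\label{t4}
Let Assumptions \ref{a1}--\ref{a3} hold. In both sensing configurations and for all $u[0],\hat u[0]\in L^2(0,1)$, the following hold.
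\begin{enumerate}
\item[R1:] Suppose (i) of Theorem \ref{t2} holds for $s_n=nh$ and some $\omega\in(0,\omega_0]$, and let $h\le T<\infty$. Then \eqref{goal} holds for every rule whose waiting time equals $h$ when $m(t_j)<0$ and lies in $[h,T]$ otherwise.
\item[R2:] For every $\Psi\ge0$ and $\tau\le T<\infty$, the rule $t_{j+1}=t_j+\min\{G_j,T\}$ gives \eqref{goal} with $\omega=\omega_0$.
\item[R3:] For every $\Psi>0$, the rule $t_{j+1}=t_j+G_j$ gives $X(t)\le C(1+\|\tilde u[0]\|/\Psi)e^{-\omega_0t}Y$.
\end{enumerate}
\end{thme}
\noindent The proof is in Appendix-E.

\section{Numerical Example}
We evaluate the bounds for the example of \cite{RD}; no simulation is involved. The plant has $\varepsilon=0.001$, $\lambda=0.01$, $q=5.1$ and $\theta_2=1$, so $\bar r=1.1$. The PETC there uses $\gamma=\eta=1$, $\sigma=0.9$, $\kappa_1=25$, $B=7.7304\times10^4$ and $\rho=966.3$, which give $\tau\approx0.009$\,s.

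Remark \ref{r1} gives $\Sigma<6.19$. Then \eqref{kl} below gives $\kappa<0.064$ and $\ell<0.6$. Hence $\bar h>1$\,s, and the unmodified trigger may be checked over a hundred times less often than \cite{RD} requires of the redesigned one.

Since $\pi^2<\lambda/\varepsilon<2\pi^2$, the plant is unstable and Theorem \ref{t3} applies. By \eqref{k1} below, $k(1)=-13$, so $h^*>153$\,s. With $\eta_-=0.0024<\mu$, the checked loop converges for every $h<h^*$, and no rule works for $h\ge h^*$. The STC example of \cite{RD} uses $\eta=10^{-6}<\mu$, so Theorem \ref{t4} applies to it with $\eta_-=\eta$.

\section{Conclusions}
For this class of reaction-diffusion systems, convergence does not require events to be anticipated. The original trigger works for all periods below $\bar h>\tau$. If negative values of $m$ leak slowly, it works on exactly those schedules with bounded gaps on which time-triggered control works, and the STC becomes global. In exchange, $\Gamma^c\le0$ is no longer guaranteed, and our overshoot constants grow with the permitted lateness. We have not determined whether Theorem \ref{t2} holds without Assumption \ref{a3}, or whether skipping updates can enlarge the range of periods when $\lambda>(1+\theta_2)\pi^2\varepsilon$.

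\section*{Appendix}
Throughout, $\psi=\sqrt{\Phi/\rho}$ and $d_\omega(t)=e^{\omega t}d(t)$.

\medskip\noindent\textbf{A. Estimates Valid for Every Event Sequence}

\begin{lem}\label{l1}
Let $0\le\omega<\mu$. There are probability measures $\Pi_1,\Pi_2$ on $[0,\infty)$ such that every solution satisfies, for some $f$ with $\|f\|_{L^2(0,\infty)}\le CX(0)$ and for almost every $t$,
\begin{equation}\label{pt}
e^{\omega t}\psi\le\frac{\kappa\,(\Pi_1*d_\omega^2)^{1/2}}{1-\omega/\mu}+f,\qquad
e^{\omega t}|\dot d|\le\frac{\ell\,(\Pi_2*d_\omega^2)^{1/2}}{1-\omega/\mu}+f.
\end{equation}
Moreover, for $0\le s\le t$,
\begin{equation}\label{iss}
e^{\omega t}X(t)\le C\big(X(0)+\|d_\omega\|_{L^2(0,t)}\big),\qquad\|\tilde u[t]\|\le Ce^{-\mu(t-s)}\|\tilde u[s]\|.
\end{equation}
If $(s,t)$ contains no event, then
\begin{equation}\label{hold}
X(t)\le Ce^{\lambda(t-s)}\big(X(s)+|U(s)|\big).
\end{equation}
\end{lem}
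\begin{proof}
Let $\mathfrak a(v)=\varepsilon\|v'\|^2+\varepsilon rv^2(1)$ for $v\in H^1(0,1)$ with $\theta_2v(0)=0$. Then $\mathfrak a(v)\ge\mu\|v\|^2$ and $\max|v|^2\le C\mathfrak a(v)$. Since $q>r$, \eqref{target} gives
\[
\tfrac12\tfrac d{dt}\|\tilde w\|^2\le-\mathfrak a(\tilde w),\qquad
\tfrac12\tfrac d{dt}\|\hat w\|^2\le-\mathfrak a(\hat w)+C(|d|+|\tilde y|)\mathfrak a(\hat w)^{1/2}.
\]
The first inequality gives the bound on $\tilde u$ in \eqref{iss}. Multiply both by $e^{2\omega t}$, and use $\omega\|v\|^2\le(\omega/\mu)\mathfrak a(v)$, $\tilde y^2\le C\mathfrak a(\tilde w)$ and Young's inequality. This yields
\begin{equation}\label{energy}
e^{2\omega t}\|\hat w[t]\|^2+\int_0^te^{2\omega s}\big(\tilde y^2+\mathfrak a(\hat w)\big)ds\le C\Big(X^2(0)+\int_0^td_\omega^2ds\Big),
\end{equation}
which completes \eqref{iss}. The bound \eqref{hold} follows from the bound on $\tilde u$ and from $\frac12\frac d{dt}\|u\|^2\le\lambda\|u\|^2+\varepsilon U^2/(4q)$.

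Write $\hat w=w^0+w^d$, where $w^0$ solves the $\hat w$-system in \eqref{target} with the same initial value and the same $\tilde y$, but with $d=0$. By \eqref{energy} for $w^0$, the function $e^{\omega t}(\|w^0[t]\|+|w^0(1,t)|+|\tilde y(t)|)$ has $L^2(0,\infty)$ norm at most $CX(0)$. We take $f$ to be a large constant multiple of it.

Let $\mu=\mu_1<\mu_2<\cdots$ and $e_n$ be the eigenvalues and orthonormal eigenfunctions of the operator defining $\mu$. Then
\[
w^d(x,\cdot)=N(x,\cdot)*d,\qquad N(x,t)=\varepsilon\sum_ne_n(x)e_n(1)e^{-\mu_nt}.
\]
Here $N\ge0$, because $N/\varepsilon$ is a boundary value of the heat kernel. Put
\[
V_\omega(x)=\int_0^\infty e^{\omega t}N(x,t)dt=\varepsilon\sum_n\frac{e_n(x)e_n(1)}{\mu_n-\omega}.
\]
The function $V_0$ is the steady response to $d=1$, so $V_0(x)=(\theta_1+\theta_2x)/\bar r$. Termwise comparison with $V_0$ shows that $V_\omega(1)$ and $\|V_\omega\|$ are at most $A:=1/(\bar r(1-\omega/\mu))$. By the Cauchy--Schwarz inequality,
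\[
e^{2\omega t}w^d(x,t)^2\le V_\omega(x)\int_0^\infty e^{\omega s}N(x,s)\,d_\omega^2(t-s)ds.
\]
Set $x=1$, or integrate over $x$. Each of $e^{\omega t}|w^d(1,t)|$ and $e^{\omega t}\|w^d[t]\|$ is then bounded by $A(\Pi*d_\omega^2)^{1/2}$ for some probability measure $\Pi$. The function $|d_\omega|$ has the same form, with constant $1$ and the Dirac measure.

By concavity of the square root, a sum of bounds of this form is again of this form, and the constants add. For the root of a sum of squares, the squared constants add. Now \eqref{L}, \eqref{ddot} and \eqref{gains} give \eqref{pt}.
\end{proof}

\begin{lem}\label{l2}
Under Assumption \ref{a3}, let $S(t)=\int_0^te^{2\omega_0s}(\Phi-\rho d^2)ds$.
\begin{enumerate}
\item[(a)] If $S(t)\ge-Z^2$ with $Z\ge0$, then $X(s)+|U(s)|\le Ce^{-\omega_0s}(X(0)+Z)$ for all $s\in[0,t]$.
\item[(b)] The function $e^{2\omega_0t}m(t)-S(t)$ is nonincreasing.
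\item[(c)] If $m(t)\ge0$, then $X(t)+|U(t)|+\sqrt{m(t)}\le Ce^{-\omega_0t}Y$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) With norms taken in $L^2(0,t)$, the hypothesis and \eqref{pt} give
\[
\|d_{\omega_0}\|\le\|e^{\omega_0\cdot}\psi\|+Z/\sqrt\rho\le\frac{\kappa}{1-\omega_0/\mu}\|d_{\omega_0}\|+C(X(0)+Z).
\]
The coefficient on the right is less than one, so
\begin{equation}\label{dpsi}
\|d_{\omega_0}\|+\|e^{\omega_0\cdot}\psi\|\le C(X(0)+Z).
\end{equation}
Then \eqref{iss} bounds $X$ on $[0,t]$. Let $t_j$ be the last event in $[0,s]$. If $s-t_j\le1$, use $|U(s)|\le\|k\|X(t_j)$. Otherwise $U(s)=d(s')+\langle k,\hat u[s']\rangle$ for all $s'\in[s-1,s]$. Average over $s'$ and use \eqref{dpsi}.

(b) Since $\eta_-\le2\omega_0\le\eta$, we have $\max\{\eta m,\eta_-m\}\ge2\omega_0m$ for either sign of $m$. Insert this in \eqref{m}.

(c) By (b), $S(t)\ge-m(0)$, so (a) and \eqref{dpsi} hold with $Z=\sqrt{m(0)}$. Finally, $e^{2\omega_0t}m(t)\le m(0)+S(t)\le CY^2$.
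\end{proof}

\medskip\noindent\textbf{B. Proof of Theorem \ref{t1}}

\emph{R1.} Inserting $I_1(\sqrt z)/\sqrt z=\frac12+\frac z{16}+\frac{z^2}{384}+\cdots$ in \eqref{K} gives
\begin{equation}\label{k1}
k(1)=-\frac{(r+\theta_1)\Lambda}2-\frac{\Lambda^2}8,\qquad
qk(1)+k'(1)=\bar rk(1)-\frac{(r+\theta_1)\Lambda^2}8-\frac{\Lambda^3}{24}.
\end{equation}
Hence $\sqrt{\rho_1}\le\sqrt{\alpha_2}/\bar r$, and so $2\bar r\ell\le\sqrt{\alpha_1}\tilde L+2\sqrt{\alpha_2}+\sqrt{\alpha_2}\check L$. Apply $(x+2y+z)^2\le\frac{11}4(2x^2+2y^2+4z^2)$ to this bound, and $(1+\check L)^2\le\frac34(2+4\check L^2)$ to $\kappa$. With $\rho_0=(1-\sigma)\gamma\rho$, Assumption \ref{a2} gives
\begin{equation}\label{kl}
\kappa^2\le\frac{3\Sigma}{4\rho\bar r^2}<\frac3{16},\qquad
\ell\le\frac{\sqrt{11\gamma(1-\sigma)\Sigma}}{4\bar r}<\frac{\sqrt{11\rho_0}}8.
\end{equation}
Thus $\bar h\sqrt{\rho_0}>(16-4\sqrt3)/(3\sqrt{11})>0.91$. For $z\ge0$ we have $e^{0.9z}\ge1+0.9z+0.4z^2+0.12z^3\ge1+z^2$. Since $a>1$, it follows from \eqref{tau} that
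\[
\tau\le a^{-1}\ln(1+a/\rho_0)\le0.9/\sqrt{a\rho_0}<\bar h.
\]

\emph{R2.} Since $h<\bar h$, \eqref{rate} holds for all small $\omega>0$. Fix $\omega\in(0,\eta/2]$ satisfying \eqref{rate}, and an integer $n_*\ge1$. For sequences write $|x|_*^2=\sum_{0\le n<n_*}e^{2\omega(n+1)h}x_n^2$. Let $D_n$ be the supremum of $|d|$ on the cell $[nh,(n+1)h)$. For a bounded probability density $\varpi$ on $(0,h)$ and a signal $z$, put
\[
[z]^\varpi_n=\Big(\int_0^h\varpi(s)z^2(nh+s)ds\Big)^{1/2}.
\]
For fixed $s\in(0,h)$ and $v\ge0$, the points $nh+s-v$ lie in distinct cells. Hence $\sum_{n<n_*}(\Pi*d_\omega^2)(nh+s)\le|D|_*^2$ for every probability measure $\Pi$ on $[0,\infty)$. With $Q=e^{\omega h}/(1-\omega/\mu)$, \eqref{pt} and Minkowski's inequality give
\begin{equation}\label{cell}
\big|[\psi]^\varpi\big|_*\le Q\kappa|D|_*+CY,\qquad\big|[\dot d]^\varpi\big|_*\le Q\ell|D|_*+CY.
\end{equation}
Here $C$ depends on $\varpi$ but not on $n_*$. We use the densities $\varpi_0=1/h$, $\varpi_1=2s/h^2$ and $\varpi_2=\eta e^{\eta s}/(e^{\eta h}-1)$.

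Let $\chi_n=0$ if $(n+1)h$ is an event, and $\chi_n=1$ otherwise. If $\chi_n=1$, then $m((n+1)h)\ge0$. Integrating $\dot m\le-\eta m+\rho(\psi^2-d^2)$ over a cell therefore gives, in both cases,
\[
m^+((n+1)h)+c_0\chi_n\big([d]_n^{\varpi_2}\big)^2\le e^{-\eta h}m^+(nh)+c_0\big([\psi]_n^{\varpi_2}\big)^2,
\]
where $c_0=\rho(1-e^{-\eta h})/\eta$. Multiply by $e^{2\omega(n+1)h}$ and sum. Since $2\omega\le\eta$, the terms in $m^+$ telescope, and \eqref{cell} gives
\begin{equation}\label{skip}
\big|\chi[d]^{\varpi_2}\big|_*\le Q\kappa|D|_*+CY.
\end{equation}

For every $s\in(0,h)$ we have $|d((n+1)h)|\le\chi_n|d(nh+s)|+\int_s^h|\dot d(nh+v)|dv$; the left side is zero if $\chi_n=0$. Average this against $\varpi_2$. As $\varpi_2$ is increasing, $\int_0^v\varpi_2\le v/h=\frac h2\varpi_1(v)$. Thus
\[
|d((n+1)h)|\le\chi_n[d]_n^{\varpi_2}+\tfrac h2[\dot d]_n^{\varpi_1}.
\]
Also $D_n\le|d(nh)|+h[\dot d]_n^{\varpi_0}$ and $d(0)=0$. A shift of the index costs a factor $e^{\omega h}$ in $|\cdot|_*$. So \eqref{cell} and \eqref{skip} yield
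\[
|D|_*\le e^{\omega h}Q\,(\kappa+3h\ell/2)\,|D|_*+CY.
\]
By \eqref{rate}, $|D|_*\le CY$ uniformly in $n_*$. Hence $\|d_\omega\|_{L^2(0,\infty)}\le CY$, and \eqref{iss} gives \eqref{goal}.\hfill$\blacksquare$

\medskip\noindent\textbf{C. Proof of Theorem \ref{t2}}

The constants of Appendix-A do not depend on the event sequence. By a shift of time, it suffices to estimate solutions that start at $s_0=0$.

\emph{R1, (i) implies (ii).} Fix $t$, and let $s$ be the last time in $[0,t]$ with $m(s)\ge0$. Lemma \ref{l2}(c) gives $X(s)+|U(s)|\le Ce^{-\omega_0s}Y$. Let $s_n$ be the first check strictly after $s$. Since the gaps are bounded, \eqref{hold} gives $X(t')\le Ce^{-\omega_0t'}Y$ for $t'\in[s,s_n]$. This settles the case $t\le s_n$.

If $t>s_n$, then $m<0$ at every check in $[s_n,t]$, so all these checks are events. On $[s_n,t]$ the solution is therefore time-triggered, and (i) gives
\[
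X(t)\le Me^{-\omega(t-s_n)}\,Ce^{-\omega_0s_n}Y\le CMe^{-\omega t}Y.
\]

\emph{R1, (ii) implies (i).} We use a last-maximum argument, as in Riesz's rising sun lemma. Take a time-triggered solution and its function $S$, and fix $t$. Among the checks in $[0,t]$, let $s_i$ be the last one at which $S$ is largest. Then $S(s_i)\ge S(0)=0$, so Lemma \ref{l2}(a) gives $X(s_i)\le Ce^{-\omega_0s_i}X(0)$. For all small $\delta>0$,
\begin{equation}\label{delta}
e^{2\omega_0s_i}\delta+S(s_n)-S(s_i)<0\qquad\text{for all }s_n\in(s_i,t].
\end{equation}
Start the checked loop at $s_i$ from the same profiles, with $m(s_i)=\delta$. Suppose it agrees with the time-triggered solution up to a check $s_n\in(s_i,t]$. Then Lemma \ref{l2}(b) and \eqref{delta} give $m(s_n)<0$, so $s_n$ is an event. By induction, the two solutions agree on $[s_i,t]$. Apply (ii) and let $\delta\to0$:
\[
X(t)\le M'e^{-\omega(t-s_i)}X(s_i)\le CM'e^{-\omega t}X(0).
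\]

\emph{R2.} If $S(s_n)$ is bounded below along a subsequence, Lemma \ref{l2}(a) shows that the solution is not slow. So a slow solution of either loop has $S(s_n)\to-\infty$. For the checked loop, Lemma \ref{l2}(b) then gives $m(s_n)<0$ for all large $n$, so all late checks are events. For the time-triggered loop, the sequence $S(s_n)$ has a last maximum, say at $s_i$. One $\delta>0$ then satisfies \eqref{delta} for all $n>i$, and the induction above applies on $[s_i,\infty)$.\hfill$\blacksquare$

\medskip\noindent\textbf{D. Proof of Theorem \ref{t3}}

Put $b_n=\varepsilon\phi_n(1)$ and $k_n=\langle k,\phi_n\rangle$, so that $c_n=-b_nk_n$. The modes $u_n=\langle u,\phi_n\rangle$ satisfy $\dot u_n=\lambda_nu_n+b_nU$.

\begin{lem}\label{l3}
Under the hypotheses of Theorem \ref{t3}, $\lambda_n<-\mu$ for $n\ge2$, $c_n>0$ for $n\ge1$, and
\[
\sum_{n\ge1}c_n=\varepsilon|k(1)|,\qquad c_1>\lambda_1,\qquad\sum_{n\ge1}c_n/\lambda_n>1.
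\]
\end{lem}
\begin{proof}
Let $\mu_n(p)$ be the eigenvalues of $-\varepsilon\partial_x^2$ with Robin coefficient $p\ge0$ at $x=1$. Thus $\mu_n=\mu_n(r)$ and $\lambda_n=\lambda-\mu_n(q)$. For $p>0$, the derivative $\mu_n'(p)$ is $\varepsilon$ times the square of the normalized eigenfunction at $x=1$, that is,
\[
\mu_n'(p)=\frac{2\varepsilon\mu_n(p)}{\mu_n(p)+\varepsilon(p^2+p)}.
\]
This is less than $2\varepsilon$, so $\mu_n(q)-\mu_n(r)<2\varepsilon(q-r)=\lambda$. It increases with $n$, so $\mu_{n+1}-\mu_n\ge\mu_{n+1}(0)-\mu_n(0)\ge(1+\theta_2)\pi^2\varepsilon\ge\lambda$. Together with $\mu_{n+1}(q)>\mu_{n+1}$, these inequalities give
\begin{equation}\label{inter}
\lambda_{n+1}<-\mu_n<\lambda_n\qquad(n\ge1).
\end{equation}

Let $f_s$ solve $\varepsilon f''=sf$ with $f(0)=\theta_1$ and $f'(0)=\theta_2$, and put $\Delta(s)=f_s'(1)+rf_s(1)$. The backstepping map sends $f_{s-\lambda}$ to $f_s$. Since $K(1,1)=-\Lambda/2$,
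\begin{equation}\label{Delta}
\Delta(s)=f_{s-\lambda}'(1)+qf_{s-\lambda}(1)-\langle k,f_{s-\lambda}\rangle.
\end{equation}
The function $f=f_{\lambda_n-\lambda}$ is a multiple of $\phi_n$, so \eqref{Delta} gives $c_n=\varepsilon f(1)\Delta(\lambda_n)/\|f\|^2$. By Sturm's theorem, $f(1)$ has the sign $(-1)^{n-1}$. The function $\Delta$ is positive on $[0,\infty)$, and its zeros are the simple zeros $-\mu_i$. By \eqref{inter}, $\Delta(\lambda_n)$ also has the sign $(-1)^{n-1}$. Hence $c_n>0$.

Since $k\in H^1$ and $\theta_2k(0)=0$, the expansion of $k$ in the $\phi_n$ converges in $H^1$. Evaluating it at $x=1$ gives $\sum c_n=-\varepsilon k(1)$.

Finally, let $f=f_{-\mu-\lambda}$ and $U=f'(1)+qf(1)$. By \eqref{inter}, $U\ne0$. By \eqref{Delta}, $U=\langle k,f\rangle$. Green's formula gives $\langle f,\phi_n\rangle=-b_nU/(\lambda_n+\mu)$. Therefore $\sum c_n/(\lambda_n+\mu)=1$. Only the first term of this sum is positive, so $c_1>\lambda_1+\mu$. Each term is less than $c_n/\lambda_n$, so $\sum c_n/\lambda_n>1$.
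\end{proof}

\emph{R1.} By Lemma \ref{l3}, $F$ is continuous and strictly increasing, with $F(0)=0$ and $F(\infty)\ge c_1/\lambda_1>1$. Also $F(h)<h\varepsilon|k(1)|/2$ for $h>0$. This proves R1.

\emph{R2.} We apply the usual spectral test to the periodic loop. Its period map is triangular in $(u,\tilde u)$, and the $\tilde u$-block is exponentially stable by \eqref{iss}. With $z_n=e^{\lambda_nh}$, the $u$-block is the compact operator
\[
u_n\mapsto z_nu_n+b_n\frac{z_n-1}{\lambda_n}\langle k,u\rangle.
\]
Suppose it has an eigenvalue $z\in\mathbb C$ with $|z|\ge1$ and eigenvector $u$. If $\langle k,u\rangle=0$, then $u$ is a multiple of $\phi_1$, which contradicts $k_1\ne0$. Hence $\langle k,u\rangle\ne0$, $z\ne z_1$, and
\[
E(z):=1+\sum_{n\ge1}\frac{c_n(z_n-1)/\lambda_n}{z-z_n}=0.
\]
All the numerators are positive. Taking imaginary parts shows that $z$ is real. The function $E$ decreases on $(-\infty,-1]$ and on $[1,z_1)$, and it exceeds one on $(z_1,\infty)$. But $E(-1)=1-F(h)>0$ and $E(1)=1-\sum c_n/\lambda_n<0$, so there is no such root.

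The spectral radius is thus less than one. With \eqref{hold}, this gives (i) of Theorem \ref{t2} for some $\omega\in(0,\omega_0]$, and (ii) is the claim.

\emph{R3.} Take $\hat u[0]=u[0]$, so that $\hat u=u$ for all time. For $n\ge1$ define $\nu_n=c_n/\lambda_n$ and $v_n=U+\lambda_nu_n/b_n$. Put $\nu_0=1-\sum_{n\ge1}\nu_n$, $v_0=U$ and $\lambda_0=0$. From now on, sums run over $n\ge0$. By Lemma \ref{l3}, $\sum|\nu_n|<\infty$, $\nu_n\lambda_n\ge0$, and $\nu_1$ is the only positive $\nu_n$.

We have $d=\sum\nu_nv_n$. Between events, $\dot v_n=\lambda_nv_n$. At an event $t_j$, every $v_n$ jumps by $-d(t_j^-)$. Hence the indefinite form
\[
P(t)=\sum\nu_nv_n^2(t)\le\nu_1v_1^2(t)
\]
is nondecreasing between events.

Let $z_n=e^{\lambda_nh^*}$ and $T_n=\tanh(\lambda_nh^*/2)$, so that $\sum\nu_n=\sum\nu_nT_n=1$. Choose
\[
u[0]=-\sum_{n\ge1}\frac{b_nT_n}{\lambda_n}\phi_n\in L^2(0,1).
\]
Then $U(0)=F(h^*)=1$ and $v_n(0)=1-T_n$. So the sequence $(v_n)$ is bounded on bounded time intervals, and all the sums converge absolutely. Consider any event sequence with gaps at least $h^*$. Since $z_n(1-T_n)^2=1-T_n^2$ and $\nu_1T_1\le1$,
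\[
P(h^*/2)=1-\sum\nu_nT_n^2\ge1-\nu_1T_1^2\ge1-T_1>0.
\]

At an event $t_j$ with $j\ge1$, let $v_n$ and $d$ denote the values just before the jump. We use the identity
\[
z_n(v_n-d)^2-\frac{v_n^2}{z_n}=\Big(z_n-\frac1{z_n}\Big)\Big(v_n-\frac{z_nd}{1+z_n}\Big)^2-2dv_n+(1+T_n)d^2.
\]
Multiply by $\nu_n$ and sum. The last two terms contribute $-2d^2+2d^2=0$. Since $\nu_n(z_n-1/z_n)\ge0$, we obtain
\[
P(t_j+h^*/2)\ge P(t_j-h^*/2)\ge P(t_{j-1}+h^*/2).
\]
Hence $\nu_1v_1^2(t_j+h^*/2)\ge1-T_1$ at every event. If there are infinitely many events, then $X\to0$ would force $U\to0$ and $v_1\to0$, which is impossible. If there is a last event, then after it $U$ is constant and $|v_1|$ grows exponentially, so $X\to\infty$.\hfill$\blacksquare$

\medskip\noindent\textbf{E. Proof of Theorem \ref{t4}}

All waiting times are bounded below by a positive constant, so the loops are well posed and Zeno-free.

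\emph{R1.} Fix $t$, and let $t_j$ be the last event in $[0,t]$ with $m(t_j)\ge0$. Lemma \ref{l2}(c), \eqref{hold} and $t_{j+1}-t_j\le T$ give
\begin{equation}\label{last}
X(s)\le Ce^{-\omega_0s}Y\qquad(t_j\le s\le t_{j+1}).
\end{equation}
If $t>t_{j+1}$, then $m<0$ at every event in $[t_{j+1},t]$. The loop is $h$-periodic on that interval, and (i) carries \eqref{last} to time $t$ at the rate $\omega$.

\emph{R2.} Since $G_j=\tau$ when $m(t_j)<0$, it suffices to prove (i) for $h=\tau$ and $\omega=\omega_0$. We use a form of the MDT argument of \cite{anti,RD}. Along a $\tau$-periodic solution, let $\dot{\bar m}=-\eta\bar m-\rho d^2+\Phi$ with $\bar m(0)=0$. On $[0,\tau]$, the function $\Theta(s)=((a+\gamma\rho)e^{a(\tau-s)}-\gamma\rho)/a$ satisfies $1\le\Theta\le1/(1-\sigma)$ and $\Theta'=-a\Theta-\gamma\rho$. By \eqref{ddot},
\[
2d\dot d\le d^2+\dot d^2\le(1+\rho_1)d^2+\gamma(1-\sigma)\Phi.
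\]
Therefore $W=\gamma\bar m-\Theta(t-t_j)d^2$ satisfies $\dot W\ge-\eta W$ between events. It does not decrease at events, and $W(0)=0$. So $\bar m\ge0$ at all times. As $2\omega_0\le\eta$, it follows that $S(t)\ge e^{2\omega_0t}\bar m(t)\ge0$. Lemma \ref{l2}(a) with $Z=0$ gives (i).

\emph{R3.} Let $J=1+\|\tilde u[0]\|/\Psi$, and choose $t_j$ as in R1. It suffices to prove \eqref{last} with $CJ$ in place of $C$. If $G_j=\tau$, the proof is unchanged. If $G_j>\tau$, then $\gamma m(t_j)>H(t_j)>0$, and \eqref{G} gives
\[
e^{(2\varrho+\eta)G_j}H(t_j)\le\gamma m(t_j).
\]
By \eqref{iss} and $\sigma^*\le\mu$, we have $X^2(t_j)\le CJ^2H(t_j)$. Also $|U(t_j)|\le\|k\|X(t_j)$ and $2\lambda+2\omega_0\le2\varrho+\eta$. For $s\in[t_j,t_{j+1}]$, \eqref{hold} and Lemma \ref{l2}(c) now give
\[
e^{2\omega_0(s-t_j)}X^2(s)\le CJ^2e^{(2\varrho+\eta)G_j}H(t_j)\le CJ^2m(t_j)\le CJ^2e^{-2\omega_0t_j}Y^2.
\]
This is the required bound. The periodic part is handled as in R1, with $h=\tau$ and $\omega=\omega_0$.\hfill$\blacksquare$

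\end{document}
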